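# A COMPUTATIONAL LIMIT ON THE USE OF AN AUXILIARY VARIATE IN DENSITY ESTIMATION, UNDER THE PLANTED CLIQUE HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density $f$ of $Y=m(X)+\varepsilon$ is estimated, in mean integrated squared error, from $n$ observations on $(X,Y)$. Here $f$ has Sobolev smoothness $s\ge2$, $m$ is Hölder of order $\alpha\le1$ in $d$ variables, and $\varepsilon$ is independent of $X$ with an unknown density. Boundedness, tail and design conditions are imposed with a sufficiently large fixed constant. Put $r=\alpha/(2\alpha+d)$ and suppose $2sr<1$. The best rate exponent among all estimators is $2s(1+r)/(2s+1)$. Under the planted clique hypothesis, the best exponent among polynomial time estimators is $\max\{2sr,\ 2s(1+r/2)/(2s+1)\}$, which is strictly smaller. Additional data on $X$ change neither exponent, whereas $n$ additional observations on $\varepsilon$ close the gap.

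**Key words:** Auxiliary variate; Additional data; Rate of convergence; Planted clique.

## INTRODUCTION

Since the work of Rosenblatt (1956) and Parzen (1962), the accuracy with which a univariate density can be estimated has been regarded as a matter of smoothness and sample size. For Sobolev smoothness $s$, a kernel estimator has mean integrated squared error (MISE) of order $n^{-2s/(2s+1)}$, and it is easy to compute.

Ahmad and Singh (1985) asked how much is gained by observing an auxiliary variate $X$ together with $Y$, and by collecting additional data on $X$. Their ratio and regression type estimators left the rate unchanged. A change of rate is possible when $Y=m(X)+\varepsilon$ with $\varepsilon$ independent of $X$. Building on Frees (1994), Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012) and Schick and Wefelmeyer (2013) obtained root-$n$ consistent convolution estimators for sufficiently regular $m$. These papers do not say what can be done when $m$ is too rough for the root-$n$ rate. We show that the answer then depends on the computing time allowed.

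Our model is specified by (A1)–(A4) below. Its main features are that $f$ has smoothness $s\ge2$, that $m$ is $\alpha$-Hölder in $d$ variables with $\alpha\le1$, and that $m(X)$ and $\varepsilon$ have unknown bounded densities. With $r=\alpha/(2\alpha+d)$, define
$$\rho_*=\min\Big\{1,\ \frac{2s(1+r)}{2s+1}\Big\},\qquad 
\rho_P=\min\Big\{1,\ \max\Big(2sr,\ \frac{2s(1+r/2)}{2s+1}\Big)\Big\}.$$

In Section 1 we construct an estimator with MISE $n^{-\rho_*}$ and a polynomial time estimator with MISE $n^{-\rho_P}$, both up to logarithms. In Section 2 we take the constant in the model sufficiently large and show that $\rho_*$ cannot be improved. We then prove our main theorem: under the planted clique hypothesis, $\rho_P$ cannot be improved in polynomial time, even if the density of $X$ is known. The two exponents differ exactly when $2sr<1$. For example, take a scalar $X$, $s=2$ and $\alpha=1/4$. The classical exponent, the best polynomial time exponent and the best exponent are then
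$$12/15,\qquad 13/15,\qquad 14/15 .$$

Reductions from planted clique were brought into statistics by Berthet and Rigollet (2013), and developed by Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019), among others. Evidence of computational gaps has also been given for graphons (Luo and Gao (2024)) and for a constrained Gaussian sequence model (Neykov (2025)). In these problems the data are vectors or matrices of growing dimension. Here the data may be i.i.d. points in the plane, the target is a smooth function on the line, and the model has no sparsity constraint. We know of no earlier computational gap in such a setting.

The link is that the characteristic function of $Y$ is the diagonal of a matrix whose diagonal blocks have nearly low rank. A sparse block can be hidden in the spectra of $m(X)$ and $\varepsilon$ so that neither spectrum can be seen separately.

## 1. ESTIMATORS OF A DENSITY BASED ON AN AUXILIARY VARIATE

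Write $\chi_U(t)=Ee^{itU}$ for a random variable $U$. Fix $d\ge1$, $s\ge2$, $0<\alpha\le1$ and $B$. To avoid irrelevant questions of computability, $s$ and $\alpha$ are taken rational. Let $\mathcal P$ be the class of laws of $(X,Y)$, with $Y=m(X)+\varepsilon$, which satisfy the following.

* **(A1)** $X\in[0,1]^d$ has a density $\psi\le B$, and $P(\|X-x\|_\infty\le h)\ge h^d/B$ for all $x$ in its support and all $0<h\le1$.
* **(A2)** On that support, $|m|\le B$ and $|m(x)-m(x')|\le B\|x-x'\|_\infty^\alpha$. Also, $m(X)$ has a density bounded by $B$.
* **(A3)** $\varepsilon$ is independent of $X$, has mean zero, and has a density $q(w)\le Be^{-|w|}$.
* **(A4)** $\int|t|^{2s}|\chi_Y(t)|^2dt\le B$.

Let $f$ be the density of $Y$, and put $\mathcal R(\hat f)=\sup_{\mathcal P}E\int(\hat f-f)^2$. An estimator is *polynomial time* if a randomized algorithm returns $\hat f(y)$ in time polynomial in $n$. The algorithm reads polynomially many digits of the data and of $y$, and uses the same random bits for every $y$.

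Throughout, $n$ is large, $\ell=\lceil\log n\rceil$, and $C$ denotes constants depending only on fixed parameters. We write $x_n\lesssim y_n$ for $x_n\le C\ell^Cy_n$. A quantity is *negligible* if it is uniformly $O(n^{-c})$ for every $c$. A constant factor in the sample size does not affect our results, so in this section we use four independent samples of size $n$.

The first sample estimates $m$. Partition the space into cubes of side $h=n^{-1/(2\alpha+d)}$. On each cube, let $\hat m$ be the average of those $Y_i$ whose $X_i$ lie in the concentric cube of side $3h$ (zero if there are none). Except with negligible probability, (A1) gives at least $n^{2r}/(2B)$ terms for every cube meeting the support. The bias is $O(n^{-r})$. By Bernstein's inequality, again except with negligible probability,
$$|\hat m-m|\le\delta:=\ell^2n^{-r}\quad\text{on the support of }X. \tag{1.1}$$

Next draw $\theta$ uniformly from $[0,1)$ and put $\Gamma=(\theta+\mathbb Z)/\ell$. Let $W=\lfloor1/\delta\rfloor$, so that $W\le n^{1/3}$. Cut the line into half-open intervals of length $W/\ell$, one of them centred at zero. The $W$ points of $\Gamma$ in such an interval form a *block*. For $T\le n$, let $\Gamma_T$ be the union of the blocks whose intervals meet $[-T,T]$. The number of these blocks is $\lesssim1+Tn^{-r}$.

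Given estimates $\hat c_t$ of $\chi_Y(t)$, which we always project onto the unit disc, define
$$\hat f(y)=\frac1{2\pi\ell}\operatorname{Re}\sum_{t\in\Gamma_T}\hat c_te^{-ity}\quad(|y|\le\pi\ell),$$
and $\hat f=0$ elsewhere. The functions $e^{-ity}$, $t\in\Gamma$, are an orthogonal basis on $[-\pi\ell,\pi\ell]$. In this basis $\sum_je^{2\pi ij\theta}f(y+2\pi\ell j)$ has coefficients $\chi_Y(t)/(2\pi\ell)$. Use $f(y)\le Ce^{-|y|}$ and Parseval's identity, and average the omitted coefficients over $\theta$. By (A4),
$$E\int(\hat f-f)^2\lesssim E\sum_{t\in\Gamma_T}|\hat c_t-\chi_Y(t)|^2+T^{-2s}+n^{-1}. \tag{1.2}$$
Events of negligible probability do not affect this bound. We therefore fix $\theta$ and an $\hat m$ satisfying (1.1).

Put $Z=\hat m(X)$, $\Delta=m(X)-Z$ and $R=Y-Z=\varepsilon+\Delta$. For a block $I$, define the matrix
$$A(u,t)=Ee^{iuZ+itR},\qquad u,t\in I .$$
Its diagonal is $A(t,t)=\chi_Y(t)$. Let $\hat A$ be its empirical version from the second sample.

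**1.1 LEMMA.** *On every block, $A(u,t)=\chi(t)H_u(t)$ with $\chi=\chi_\varepsilon$, where*
$$|H_u(t)|\le5,\qquad \sum_{u\in I}|H_u(u)|^2\le C\ell,\qquad |H_u(t)-P_u(t)|\le n^{-3}$$
*for some polynomials $P_u$ of degree less than $\ell$. On the central block there is also such a representation with $\chi=\chi_R$.*

PROOF. Let $t_0$ be the centre of the interval. By independence we may take $H_u(t)=Ee^{iuZ+it\Delta}$. This is analytic and bounded by $e^{1/2}$ on the complex disc $|t-t_0|\le1/(2\delta)$. When $t_0=0$, we have $|\chi_\Delta|\ge2-e^{1/2}>1/3$ on that disc. Dividing $H_u$ by $\chi_\Delta$ then gives the second representation.

Points of $I$ satisfy $|t-t_0|\le1/(2\ell\delta)$. Cauchy's estimates thus bound the Taylor remainder by $10\ell^{-\ell}\le n^{-3}$. Finally, $|H_u(u)|\le3|\chi_{m(X)}(u)|$, and $\sum_\Gamma|\chi_{m(X)}|^2\le2\pi\ell B$ by Parseval's identity. ∎

For a matrix $\Xi$ indexed by $I$, define
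$$|||\Xi|||=\max_{\emptyset\ne S\subset I}|S|^{-1/2}\|\Xi_{S\times S}\|,$$
where $\|\cdot\|$ is the operator norm. Put $\tau=\ell^3n^{-1/2}$.

**1.2 LEMMA.** *For unit vectors $x,y\in\mathbb C^I$,*
$$E\Big|\sum x_ue^{iuZ}\Big|^2\le C\ell,\qquad E\Big(\Big|\sum y_te^{itR}\Big|^2\,\Big|\,X\Big)\le C\ell. \tag{1.3}$$
*The second bound also holds with $\varepsilon$ in place of $R$. Except with negligible probability, $|||\hat A-A|||\le\tau$.*

PROOF. The modulus of $\sum y_te^{itw}$ has period $2\pi\ell$. Reduced modulo this period, $\varepsilon$, its translates and $m(X)$ have bounded densities. Orthogonality gives the second bound, and the same bound for $\varepsilon$ and for $m(X)$. The first bound follows by Minkowski's inequality from
$$\Big|\sum_ux_ue^{iuZ}\Big|\le\sum_{j\ge0}\frac{\delta^j}{j!}\Big|\sum_ux_u(u-t_0)^je^{ium(X)}\Big| .$$

Let $x,y$ be supported on a set of size $k$. Then $x^{\top}\hat Ay$ is an average of i.i.d. variables with modulus at most $k$ and second moment at most $C\ell^2$. By Bernstein's inequality and $k\le n^{1/3}$, with probability at least $1-4e^{-k\ell^2}$,
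$$|x^\top(\hat A-A)y|\le C\big(\ell^2\sqrt{k/n}+k^2\ell^2/n\big)\le C\ell^2\sqrt{k/n}.$$
There are at most $W^k$ supports. On each, the operator norm is at most twice the maximum over $9^{4k}$ pairs taken from a $1/4$-net. A union bound completes the proof. ∎

The matrix $A^\circ(u,t)=\chi_\varepsilon(t)P_u(t)$ has rank at most $\ell$, and it differs from $A$ by at most $n^{-3}$ in each entry. On the event of Lemma 1.2, $|||\hat A-A^\circ|||\le2\tau$.

### 1.1 THE CASE OF UNRESTRICTED COMPUTATION

On each block choose a matrix $A^*$ of rank at most $\ell$ with $|||A^*-\hat A|||\le3\tau$. Take the first one in a fixed dense sequence of matrices of rank at most $\ell$, or zero if there is none. Put $\hat c_t=A^*(t,t)$ and $T=n^{(1+r)/(2s+1)}$, and call the resulting estimator $\hat f_*$.

**1.1 THEOREM.** *Under (A1)–(A4), $\mathcal R(\hat f_*)\lesssim n^{-\rho_*}$.*

PROOF. The matrix $\Xi=A^*-A^\circ$ has rank at most $2\ell$, and $|||\Xi|||\le5\tau$. The sum of the moduli of the diagonal entries of a matrix is at most the sum of its singular values. Hence
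$$\sum_{t\in S}|\Xi(t,t)|\le10\ell\tau\sqrt{|S|}\qquad(S\subset I). \tag{1.4}$$
The $k$-th largest of the $|\Xi(t,t)|$ is therefore at most $10\ell\tau/\sqrt k$. It follows that
$$\sum_{t\in I}|\Xi(t,t)|^2\le100\ell^2\tau^2(1+\log W)\lesssim n^{-1}.$$
By (1.2), the risk is $\lesssim(1+Tn^{-r})/n+T^{-2s}\lesssim n^{-\rho_*}$. ∎

### 1.2 THE CASE OF POLYNOMIAL TIME

The estimator $\hat f_*$ examines every subset of a block. We give two substitutes.

The *spectral estimator* takes for $A^*$ the singular value decomposition of $\hat A$ truncated to rank $\ell$. Its $\hat c_t$ is the projection of $A^*(t,t)$ onto the disc with centre $\hat A(t,t)$ and radius $\tau$.

The *ratio type estimator* needs two further independent samples of a variable whose characteristic function is the $\chi$ of Lemma 1.1. On the central block, the residuals $R$ from our third and fourth samples serve. Additional data on $\varepsilon$, if available, serve on every block. Let $\tilde\chi$ and $\hat\chi$ be the two empirical characteristic functions, and set
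$$\Omega=\{t\in I:|\tilde\chi(t)|\ge4\tau\},\qquad \mathcal V=\{\tilde\chi P:\deg P<\ell\}\subset\mathbb C^\Omega .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $D$ be multiplication by $\hat\chi/\tilde\chi$. For $u\in\Omega$, solve
$$\Pi D\hat v_u=\Pi\hat A(u,\cdot),\qquad \hat v_u\in\mathcal V,$$
and put $\hat c_u=(D\hat v_u)(u)$. This amounts to fitting a polynomial to the ratio $\hat A(u,\cdot)/\hat\chi$. Put $\hat c_u=0$ if $u\notin\Omega$ or if $\|D-\mathrm{Id}\|>1/2$.

Both estimators use only linear algebra of polynomial size, for which polynomially many digits suffice.

**1.2 THEOREM.** *Assume (A1)–(A4).*

*(a) There is a polynomial time estimator with $\mathcal R\lesssim n^{-\rho_P}$.*

*(b) If $n$ additional independent observations on $\varepsilon$ are available, there is a polynomial time estimator with $\mathcal R\lesssim n^{-\rho_*}$.*

PROOF. For the spectral estimator, $\|A^*-\hat A\|\le\|A^\circ-\hat A\|\le2\tau\sqrt W$. So (1.4) holds for $S=I$. The disc contains $A(t,t)$, whence
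$$|\hat c_t-A(t,t)|\le\min\{2\tau,\ |A^*(t,t)-A(t,t)|\}.$$
Multiplying the two bounds and summing gives
$$\sum_{t\in I}|\hat c_t-\chi_Y(t)|^2\le C\ell\tau^2\sqrt W\lesssim n^{r/2-1}. \tag{1.5}$$

Consider now the ratio type estimator. Except with negligible probability, $\tilde\chi$ and $\hat\chi$ are within $\tau$ of $\chi$ on $I$. Then $\|D-\mathrm{Id}\|\le1/2$, so $\Pi D$ has an inverse on $\mathcal V$ of norm at most 2. With $v_u=\tilde\chi P_u$, we obtain $\|\hat v_u-v_u\|\le2\|\Pi\xi_u\|$, where
$$\xi_u=(\hat A-A)(u,\cdot)-(\hat\chi-\chi)P_u+\chi(H_u-P_u).$$
The space $\mathcal V$ has dimension at most $\ell$ and is independent of $(\hat A,\hat\chi)$. Applying (1.3) along an orthonormal basis of $\mathcal V$ gives $E(\|\Pi\xi_u\|^2\mid\tilde\chi)\le C\ell^2/n$.

Every $v\in\mathcal V$ satisfies $|v(u)|^2\le\Pi_{uu}\|v\|^2$. Hence, for $u\in\Omega$,
$$|\hat c_u-A(u,u)|\le3\Pi_{uu}^{1/2}\|\Pi\xi_u\|+\tau|H_u(u)|+n^{-3}.$$
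For $u\notin\Omega$ the error is at most $5\tau|H_u(u)|$. Since $\sum_u\Pi_{uu}\le\ell$, Lemma 1.1 yields
$$E\sum_{u\in I}|\hat c_u-\chi_Y(u)|^2\lesssim n^{-1}. \tag{1.6}$$

For (b), use (1.6) on every block, with $T$ as in Theorem 1.1. For (a) there are two cases. If $(1+r/2)/(2s+1)\le r$, take $T=W/(3\ell)$, so that only the central block is used. Then (1.2) and (1.6) give $\mathcal R\lesssim n^{-1}+n^{-2sr}$. Otherwise use the spectral estimator with $T=n^{(1+r/2)/(2s+1)}>n^r$. Then (1.2) and (1.5) give $\mathcal R\lesssim Tn^{-1-r/2}+T^{-2s}=2T^{-2s}$. ∎

**1.1 REMARK.** Independence of the noise has been used to remove the effect of a regression error to high order by Jin, Mackey and Syrgkanis (2025), in the partially linear model. Lemma 1.1 rests on the same principle, but it applies also at frequencies far above $1/\delta$.

## 2. LOWER BOUNDS AND THE ROLE OF ADDITIONAL DATA

In this section $B\ge B_0$, where $B_0$ is a sufficiently large constant depending only on $(s,\alpha,d)$. Estimators are allowed to know $\psi$. In particular, they may evaluate it and draw additional observations from it.

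### 2.1 A GAUSSIAN MATRIX PROBLEM INSIDE THE REGRESSION MODEL

Suppose $2sr<1$, and fix a rational $\kappa$ with $r<\kappa<1/(2s)$. Since $s\ge2$, both $r$ and $\kappa$ are less than $1/4$. Put
$$T=n^\kappa,\qquad\Lambda=\lceil\ell^2n^r\rceil,\qquad M=\lfloor T/(3\Lambda)\rfloor .$$
Let $1\le k\le N\le n^r$ be integers such that
$$Mk\le T^{2s+2}n^{-1-r}. \tag{2.1}$$
Define $I_j=\{2j\Lambda+i\ell:1\le i\le N\}$ for $1\le j\le M$, and let $I$ now denote their union. The points of $I$ are integers in $[\Lambda,T]$ and are at least $\ell$ apart. Different sets $I_j$ are at least $\Lambda$ apart.

Let $S_j\subset I_j$ have $k$ elements. Let $\omega_t=\pm1$ on $\bigcup S_j$ and $\omega_t=0$ elsewhere in $I$. The matrix problem is to recover $\omega$ from
$$G_{ut}=\mu\,\omega_u|\omega_t|+\xi_{ut}\quad(u,t\in I_j,\ j\le M),\qquad \mu=\ell T^{-s}\sqrt{n/(Mk)}, \tag{2.2}$$
where the $\xi_{ut}$ are independent standard normal variables.

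We attach a random regression model to $\omega$. Put
$$a_t=T^{-s}|\omega_t|,\qquad b_t=\frac{\omega_t}{\ell\sqrt{Mk}},\qquad \gamma_t(w)=\cos(tw)-e^{-t^2/2},$$
$$\sigma_j(w)=\sum_{u\in I_j}b_u\cos(uw),\qquad\eta_j=\sum_{t\in I_j}a_t\gamma_t,\qquad \sigma=\sum_j\sigma_j,\qquad\eta=\sum_j\eta_j .$$
Then $EG_{ut}=\ell^2\sqrt n\,b_ua_t$. Moreover, by (2.1) and $Mk\le T$,
$$\|a\|_2^2\le T^2n^{-1-r},\qquad |\eta|\le2T^{1-s}\to0. \tag{2.3}$$

Call $\omega$ *regular* if $\sup|\sigma|\le1/2$ and $\sup|\sigma_j|\le1/(2\sqrt M)$ for all $j$. For any supports, independent fair signs give a regular $\omega$ except with negligible probability. This follows from Hoeffding's inequality on a grid of polynomial size, since the functions are periodic and have polynomially bounded derivatives. Limits in the next three lemmas are uniform over regular $\omega$.

Let $h=1/\lceil n^{1/(2\alpha+d)}\rceil$, and divide $[0,1]^d$ into $K=h^{-d}$ cells of side $h$. Thus $n^{1-2r}\le K\le Cn^{1-2r}$. Number the cells $c=1,\dots,K$ in increasing order of their first coordinate, and put $z_c=2\pi c/K$. On cell $c$ we have $|z_c-2\pi x_1|\le2\pi h$. The *core* of a cell is the concentric cube of side $h/2$.

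Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $v=n^{-r}/\ell$. The model is as follows.

* $\psi$ is uniform on the union of the cores.
* $q=\phi\,(1+\eta)$.
* $V_1,\dots,V_K$ are independent, and $V_c$ has density proportional to $1+\sigma$ with respect to $N(z_c,v^2)$.
* On the core of cell $c$, with centre $x_c$, we put $m(x)=V_c+\vartheta(x)$, where $\vartheta(x)=(x_1-x_{c,1})/(hT)$.

The variable $\vartheta=\vartheta(X)$ is uniform on $[-1/(4T),1/(4T)]$ and independent of the cell. In particular $\chi_\vartheta\ge1/2$ on $I$.

We use two properties of the mixture $K^{-1}\sum_cN(z_c,v^2)$. Reduced modulo $2\pi$, its density is at most $1/(2\pi)+1/(Kv)\le1$. Its characteristic function vanishes at all integers $t$ with $0<|t|<K$.

**2.1 LEMMA.** *With probability tending to one over $V_1,\dots,V_K$, this model belongs to $\mathcal P$ and*
$$\sum_{t\in I}\Big|\frac{4\chi_Y(t)}{\chi_\vartheta(t)}-a_tb_t\Big|^2\le T^{-2s}\ell^{-3}. \tag{2.4}$$

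PROOF. We have $\psi\le2^d$. A ball of radius $\varrho\le4h$ about a point of the support contains a cube of side $\varrho/8$ within that point's core. If $4h<\varrho\le1$, the ball contains at least $(\varrho/(2h))^d$ whole cells. This proves (A1). The density $q$ is even and at most $2\phi$, which proves (A3).

With probability tending to one, $|V_c-z_c|\le n^{-r}\le Ch^\alpha$ for all $c$. Different cores are at least $h/2$ apart. Within a core, $m$ has slope $1/(hT)\le Ch^{\alpha-1}$. Hence $m$ is bounded and $\alpha$-Hölder with constant $C$.

An interval of length $1/T$ contains in expectation at most $2K/T$ of the $V_c$, and $K/T\ge n^{1/4}$. By Bernstein's inequality on a grid, with probability tending to one no such interval contains more than $CK/T$ of them. The density of $m(X)$ is then at most $C$, and (A2) holds.

Apart from a bounded multiple of $e^{-w^2/2}$, the function $\chi_\varepsilon(w)$ equals
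$$\tfrac12\sum_ta_t\big(e^{-(w-t)^2/2}+e^{-(w+t)^2/2}\big).$$
The $t$ are distinct integers not exceeding $T$, and $a_t\le T^{-s}$. So $|w|^s|\chi_\varepsilon(w)|\le C$. Since $\int|\chi_{m(X)}|^2\le C$, (A4) follows.

For $t\in I$, the same expression shows that $\chi_\varepsilon(t)-a_t/2$ is negligible. Now
$$\chi_Y(t)=\chi_\varepsilon(t)\,\chi_\vartheta(t)\,K^{-1}\sum_ce^{itV_c}.$$
The normalizing constants in the laws of the $V_c$ differ negligibly from one, because $\Lambda v\ge\ell$. Also $2T<K$. Thus $K^{-1}\sum_ce^{itV_c}$ has mean $b_t/2$, up to a negligible term, and variance at most $1/K$. The left side of (2.4) therefore has expectation at most $C\|a\|_2^2/K\le CT^{-2s}n^{-1/4}$. Markov's inequality completes the proof. ∎

Let $\mathbb P_\omega$ be the law of the sample obtained by drawing the $V_c$ once and then taking $n$ i.i.d. observations from the resulting model. The next lemma is the central step.

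**2.2 LEMMA (SIMULATION).** *There is a randomized polynomial time procedure, not depending on $\omega$, which turns $G$ into a sample whose law is within $o(1)$ of $\mathbb P_\omega$ in total variation.*

PROOF. Draw $X_1,\dots,X_n$ from $\psi$, and let $n_c$ be the count in cell $c$. With probability tending to one, every $n_c$ is at most $\lambda:=2n^{2r}$. Condition on such a design. Since $\vartheta$ is known, it suffices to produce for each cell the vector $\mathbf y=(V+\varepsilon_i)_{i\le n_c}$.

Let $Q_c$ be the law of $\zeta=(V,\varepsilon_1,\dots,\varepsilon_{n_c})$ when $V\sim N(z_c,v^2)$ and the $\varepsilon_i\sim N(0,1)$ are all independent. Unless otherwise stated, expectations in this proof are under $Q_c$. Define $F(\zeta)\in\mathbb R^{MN^2}$ and $g(\zeta)$ by
$$F_{ut}(\zeta)=\cos(uV)\sum_i\gamma_t(\varepsilon_i)\qquad(u,t\in I_j,\ j\le M),$$
$$g(\zeta)=\sum_j\sum_{u,t\in I_j}b_ua_tF_{ut}(\zeta)=\sum_j\sigma_j(V)\sum_i\eta_j(\varepsilon_i).$$

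*Step 1: the procedure.* For each cell draw two independent candidates $\zeta_c,\zeta_c'$ from $Q_c$. Let $L$ be the matrix whose $c$-th row is
$$\sqrt{\pi/2}\;\frac{F(\zeta_c)-F(\zeta_c')}{\ell^2\sqrt n}.$$
If $\|L\|^2>1/2$, return an arbitrary sample. Otherwise draw a standard normal vector $\xi'$ and form
$$U=LG+(\mathrm{Id}-LL^\top)^{1/2}\xi'.$$
Given the candidates, the $U_c$ are independent normal variables with variance one and means $\sqrt{\pi/2}\,\{g(\zeta_c)-g(\zeta_c')\}$. Keep $\zeta_c$ if $U_c>0$, and keep $\zeta'_c$ otherwise. Output the vector $\mathbf y$ of the candidate kept.

*Step 2: $\|L\|\to0$ in probability.* Let $x$ be a unit vector. Modulo $2\pi$, both $N(0,1)$ and the mixture of the $N(z_c,v^2)$ have bounded densities. Using the orthogonality of the cosines twice,
$$\sum_cE\langle x,F(\zeta_c)\rangle^2\le C\lambda\sum_t\sum_cE_{Q_c}\Big(\sum_ux_{ut}\cos uV\Big)^2\le C\lambda K\le Cn .$$
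By Hoeffding's inequality, all the sums $\sum_i\gamma_t(\varepsilon_i)$ are at most $\ell\sqrt\lambda$ in modulus, except with negligible probability. Since $MN^2\le Tn^r\le n^{1/2}$, we then have $\|F(\zeta_c)\|^2\le2n\ell^2$ for all $c$.

We use the matrix Chernoff inequality (Tropp (2015), Theorem 5.1.1). For independent positive semidefinite $p\times p$ matrices $\Sigma_c$ of norm at most $b$, it states that
$$E\Big\|\sum\Sigma_c\Big\|\le(e-1)\Big\|\sum E\Sigma_c\Big\|+b\log p .$$
Apply it to $F(\zeta_c)F(\zeta_c)^\top1\{\|F(\zeta_c)\|^2\le2n\ell^2\}$, and likewise to the $\zeta'_c$. This gives $\|L\|^2=O_p(\ell^{-1})$.

We may therefore replace the procedure by an ideal one in which $U$ always has the conditional law described in Step 1. In the ideal procedure the cells are independent. By symmetry, the candidate kept has $Q_c$-density
$$J(\zeta)=2\int\Phi\big(\sqrt{\pi/2}\,\{g(\zeta)-g(\zeta')\}\big)\,Q_c(d\zeta').$$
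We have $Eg=0$. For all real $x$, the quantity $2\Phi(\sqrt{\pi/2}\,x)-1$ is at most $|x|$ in modulus and differs from $x$ by at most $Cx^2$. Consequently
$$E(J-1-g)^2+E(J-1)^4\le CEg^4. \tag{2.5}$$

*Step 3: a fourth moment.* Put $\epsilon_n=\lambda^2\|a\|_2^4$. By (2.3),
$$K\epsilon_n\le CT^4/n\to0. \tag{2.6}$$
Also $\epsilon_n\ge n^{-2}$, so negligible terms can be absorbed in it. Given $V$, the variable $g$ is a sum of $n_c$ centred i.i.d. terms. By regularity, each term has variance at most $C\|a\|_2^2$ and modulus at most $\|a\|_1/\sqrt M=\sqrt k\,\|a\|_2$. Since $k\le\lambda$,
$$Eg^4\le C(\lambda^2+\lambda k)\|a\|_2^4\le C\epsilon_n. \tag{2.7}$$

*Step 4: comparison with the regression model.* In that model the cells are also independent, given the design. The $Q_c$-density of $\zeta$ is, up to a factor negligibly different from one,
$$(1+\sigma(V))\prod_i(1+\eta(\varepsilon_i))=1+g+g_1+g_2,$$
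where
$$g_1=\sigma(V)+\sum_i\eta(\varepsilon_i)+\sum_{j\ne j'}\sigma_j(V)\sum_i\eta_{j'}(\varepsilon_i),$$
$$g_2=(1+\sigma(V))\Big\{\prod_i(1+\eta(\varepsilon_i))-1-\sum_i\eta(\varepsilon_i)\Big\}.$$
Put $x=\int\eta^2\phi\le C\|a\|_2^2$. Products of the $\eta(\varepsilon_i)$ over distinct index sets are orthogonal, and $\lambda x\to0$. Hence
$$Eg_2^2\le\tfrac94\{(1+x)^{n_c}-1-n_cx\}\le C\epsilon_n .$$

The term $g_1$ is not this small, but it is invisible in $\mathbf y$. Under $Q_c$, the law of $V$ given $\mathbf y$ is normal with variance $(v^{-2}+n_c)^{-1}\ge v^2/2$. Thus
$$|E(e^{iwV}\mid\mathbf y)|\le e^{-\ell^2/4}\qquad(|w|\ge\Lambda).$$
Substitute $\varepsilon_i=y_i-V$ in $g_1$. Apart from a negligible constant, the result is a sum of polynomially many bounded sinusoids in $V$. Their frequencies are $u$, $t$, or $u\pm t$ with $u$ and $t$ in different sets $I_j$. All of these are at least $\Lambda$ in modulus. Hence $E(g_1\mid\mathbf y)$ is uniformly negligible.

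Let $p_c$ and $p_c'$ be the densities of $\mathbf y$ in the regression model and in the ideal procedure, relative to its law under $Q_c$. They are the conditional expectations, given $\mathbf y$, of the two densities of $\zeta$. By (2.5), (2.7) and the bounds just obtained,
$$E(p_c-p_c')^2\le C\epsilon_n,\qquad Q_c(p_c'<1/4)\le CE(J-1)^4\le C\epsilon_n .$$
Splitting according as $p'_c\ge1/4$ or not,
$$E\big(\sqrt{p_c}-\sqrt{p_c'}\big)^2\le4E(p_c-p_c')^2+\{E(p_c-p_c')^2\,Q_c(p_c'<1/4)\}^{1/2}\le C\epsilon_n .$$
Squared Hellinger distance is subadditive over products. So (2.6) proves the assertion on total variation.

Finally, $G$ affects the output only through the signs of the $U_c$. Given $G$ and the candidates, each $U_c$ is normal with variance at least $1/2$. Computing $U$ to accuracy $n^{-2}$ thus changes a sign with probability $o(1)$. The square root is that of a matrix with spectrum in $[1/2,1]$. The procedure can therefore be run in polynomial time with finite precision. ∎

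**2.3 LEMMA.** *Suppose $\mathcal R(\hat f)\le T^{-2s}\ell^{-5}$. Then one can obtain from $G$ a vector $\hat\omega$ which, with probability tending to one, differs from $\omega$ in at most $CMk/\ell$ places. This takes polynomial time if $\hat f$ does. When $k=N$, the estimator may also be allowed to know $q$.*

PROOF. Suppose first that the sample has law $\mathbb P_\omega$. By Lemma 2.1 and Markov's inequality, with probability tending to one both (2.4) and $\int(\hat f-f)^2\le T^{-2s}\ell^{-4}$ hold. Since $0\le f\le1$, we may truncate $\hat f$ to $[0,1]$.

Using $n^3$ uniform random points, compute numbers $\hat c_t$, $t\in I$, within $1/n$ of $\int_{-\pi\ell}^{\pi\ell}\hat f(y)e^{ity}dy$. By Hoeffding's inequality this fails with negligible probability. The mass of $f$ outside $[-\pi\ell,\pi\ell]$ is negligible, and $T^{2s+1}\le n^{5/4}$. Bessel's inequality and (2.4) now give
$$\sum_{t\in I}|4\hat c_t/\chi_\vartheta(t)-a_tb_t|^2\le CT^{-2s}\ell^{-3}.$$
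We have $a_tb_t=\beta\omega_t$, where $\beta^2=T^{-2s}/(\ell^2Mk)$. Let $\hat\omega_t$ be the point of $\{-1,0,1\}$ nearest to $4\hat c_t/(\beta\chi_\vartheta(t))$. Each mistake contributes at least $\beta^2/4$ to the sum, so there are at most $CMk/\ell$ mistakes.

For fixed $\omega$, this last event depends only on the sample and on independent randomization. By Lemma 2.2, its probability also tends to one for the simulated sample. The density $\psi$ does not depend on $\omega$, and when $k=N$ neither does $q$. ∎

### 2.2 THE TWO LOWER BOUNDS

**2.1 THEOREM (ARBITRARY ESTIMATORS).** *Let $s\ge2$, $0<\alpha\le1$, $B\ge B_0$ and $\rho>\rho_*$. No estimator has $\mathcal R(\hat f)=O(n^{-\rho})$, even if both $\psi$ and $q$ are known.*

PROOF. Take $X$ uniform and $\varepsilon$ standard normal, with $m(x)=x_1$ or $m(x)=x_1+n^{-1/2}$. The two laws of the sample have Kullback–Leibler divergence $1/2$. The two densities $f$ are at squared distance of order $1/n$. Le Cam's two-point inequality therefore excludes $\rho>1$, which settles the case $2sr\ge1$.

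Let $2sr<1$, and suppose that such an estimator exists. Choose $\kappa$ with
$$\frac{1+r}{2s+1}<\kappa<\frac{\min(1,\rho)}{2s},$$
and take $k=N=\lfloor n^r\rfloor$. Then $\kappa>r$, and (2.1) holds because $Mk\le T$. Let the $\omega_u$ be independent fair signs. By Lemma 2.3, the fraction of them guessed wrongly tends to zero in probability.

However, $\omega_u$ enters only the $u$-th row of $G$, and
$$N\mu^2=\ell^2nT^{-2s}/M\lesssim n^{1+r}T^{-2s-1},$$
which is a negative power of $n$. Every guess of $\omega_u$ is thus wrong with probability at least $\Phi(-\mu\sqrt N)\to1/2$. This is a contradiction. ∎

For the main theorem we use the recovery form of the planted clique hypothesis.

> **(PC)** Let $0<\gamma<1/2$. In a random graph on $\nu$ vertices with edge probability $1/2$, make a uniformly chosen set of $\lceil\nu^\gamma\rceil$ vertices into a clique. No randomized polynomial time algorithm recovers this set with probability at least $1/2$ for all large $\nu$.

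This is a standard but unproved assumption; see Jerrum (1992) and Berthet and Rigollet (2013). It follows from the usual detection form.

**2.2 THEOREM (POLYNOMIAL TIME ESTIMATORS).** *Let $s\ge2$, $0<\alpha\le1$, $B\ge B_0$ and $\rho>\rho_P$. Under (PC), no polynomial time estimator has $\mathcal R(\hat f)=O(n^{-\rho})$, even if $\psi$ is known.*

PROOF. By Theorem 2.1 we may assume $2sr<1$. Suppose that such an estimator exists. Choose a rational $\kappa$ with
$$\max\Big\{r,\ \frac{1+r/2}{2s+1}\Big\}<\kappa<\frac{\min(1,\rho)}{2s},$$
and then a rational $\gamma\in(0,1/2)$ with $1+r-\gamma r<(2s+1)\kappa$.

Let a graph as in (PC) be given. Put $k=\lceil\nu^\gamma\rceil$, $N=4\nu$ and $n=\lceil N^{1/r}\rceil$. Then $Mk\le Tn^{-r/2}$ and $T^{2s+1}\ge n^{1+r/2}$, so (2.1) holds. Further,
$$\mu^2\lesssim n^{1+r-\gamma r}\,T^{-2s-1},$$
so $\mu$ is bounded by a negative power of $n$. We convert the graph into one block of (2.2).

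First add $3\nu$ vertices, and join each new pair of vertices independently with probability $1/2$. Draw $\nu'\sim\mathrm{Bin}(N-k,1/2)$. Except with negligible probability, $\nu'\ge\nu-k$. In the adjacency matrix, put a one on the diagonal at every old vertex and at $\nu'-(\nu-k)$ of the new ones. Relabel the vertices uniformly at random. Up to negligible total variation, we now have a symmetric matrix equal to one on $S\times S$, where $S$ is a uniform set of size $k$. Its other entries on and above the diagonal are independent fair bits.

Let $\phi_1$ be the density of $N(\sqrt2\mu,1)$ conditioned on $(-\infty,\ell]$. Since $\mu\ell\to0$, we have $\phi_1\le2\phi$, so $\phi_0=2\phi-\phi_1$ is a density. Both can be sampled by rejection from $\phi$. Replace each bit $i$ on or above the diagonal by an independent draw $w$ from $\phi_i$. A fair bit becomes $N(0,1)$. A planted bit becomes $N(\sqrt2\mu,1)$, up to negligible total variation.

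With a fresh standard normal $\xi$, form $(w+\xi)/\sqrt2$ and $(w-\xi)/\sqrt2$. For normal $w$ of variance one these are independent. Place them in the two symmetric positions, keeping only the first on the diagonal. Multiply the rows by independent fair signs. Up to negligible total variation, the result is a block of (2.2) with uniform support $S$ and fair signs.

Place this block at a uniformly random position $j\le M$. Generate the other $M-1$ blocks directly, each with its own uniform support and fair signs. Apply Lemma 2.3. Up to the negligible errors above, $j$ is independent of $(G,\omega,\hat\omega)$. By Markov's inequality, with probability tending to one the set $\hat S=\{t\in I_j:\hat\omega_t\ne0\}$ satisfies $|\hat S\triangle S|\le k/10$.

Output the vertices of the enlarged graph which have at least $3k/4$ neighbours in $\hat S$. Every vertex of $S$ has at least $0.9k-1$ such neighbours. By Hoeffding's inequality, with probability tending to one every other vertex has at most $0.6k$ neighbours in $S$, and hence at most $0.7k$ in $\hat S$. The output is then $S$, and undoing the relabelling gives the planted clique. Since $n$ is polynomial in $\nu$, this contradicts (PC). ∎

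The four theorems together give the following.

**2.1 COROLLARY.** *Assume (A1)–(A4) with $s\ge2$, $0<\alpha\le1$ and $B\ge B_0$. The supremum of the exponents $\rho$ for which $\mathcal R=O(n^{-\rho})$ is attainable is given in the table. Only the optimality of the entries $\rho_P$ depends on (PC).*

| Data | Any estimator | Polynomial time |
|---|---|---|
| $n$ pairs | $\rho_*$ | $\rho_P$ |
| $n$ pairs, with additional data on $X$ or with $\psi$ known | $\rho_*$ | $\rho_P$ |
| $n$ pairs and $n$ additional observations on $\varepsilon$ | $\rho_*$ | $\rho_*$ |

**2.1 REMARK (COMPARISON WITH THE USUAL RATE).** Both exponents exceed $2s/(2s+1)$ for every $\alpha>0$. When $r\le2/(4s+1)$, the excess of $\rho_P$ is exactly half that of $\rho_*$. Observations on $\varepsilon$ leave the minimax exponent unchanged, but they make it attainable in polynomial time.

**2.2 REMARK (SOURCES OF THE REDUCTION).** The passage from a graph to a Gaussian block uses known devices. The conversion of bits into normal variables is due to Ma and Wu (2015). The splitting of entries and the planting of the diagonal follow Brennan, Bresler and Huleihel (2018, 2019). Restoring an identity covariance after a linear map, as in Step 1 of Lemma 2.2, appears in Brennan and Bresler (2020). That lemma is also related in spirit to the asymptotic equivalence theorem of Nussbaum (1996). The new step is the realization of the Gaussian blocks as a sample from a Hölder regression with independent errors, with the planted sets readable from the density of the response.

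**2.3 REMARK (SCOPE).** The lower bounds concern the worst case over $\mathcal P$. They use a design which is uniform on a union of small cubes, and an error density which is a small oscillating perturbation of the normal. We have not proved them for a design uniform on the whole cube, or for $s<2$. Nor have we determined the logarithmic factors.
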